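# One-Shot Strategic Classification Without Knowing the Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who can deploy only once, and who does not know what manipulation costs its users, is currently advised to minimize worst-case risk over a set of plausible costs. We show that this can fail for every fixed classifier: the minimax error can be close to 1/2 even when the cost is almost known and each candidate cost admits a perfect classifier. We then show that the obstacle disappears if the committed rule may look at the unlabeled batch of reports it is about to classify.

Our main result is an anonymous rule that makes two calls to weighted empirical risk minimization and uses no information about costs. For costs satisfying the triangle inequality, all of its equilibria approach the best loss attainable with *known* costs. Here the loss is the classification error plus the effort spent by qualified users. On a domain of size $k\gtrsim 1/\epsilon$, the optimal number of training samples for such a guarantee is $\Theta(k/\epsilon^4)$. No anonymous rule has the guarantee if effort gets any smaller weight, or if the triangle inequality is dropped. For the plain 0-1 error of linear classifiers under unknown norm-based costs, a rank-based rule attains the known-cost optimum at nearly the non-strategic rate.

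## 1 Introduction

People who are evaluated by a learned rule have reason to adapt to it. Strategic classification (Hardt et al., 2016) models this adaptation by a cost $c(x,z)$ of presenting features $z$ when the true features are $x$. It then asks for the classifier that performs best after users respond. The answer depends sharply on $c$, which the learner rarely knows.

Most work on unknown costs learns them through repeated deployment. Rosenfeld and Rosenfeld (2024) pointed out that a policy maker often gets only one attempt, and introduced the *one-shot* problem. They showed that a slightly wrong cost can destroy accuracy, and they optimized a surrogate of the worst-case risk over an uncertainty set. This leaves the underlying question open:

> With one deployment and no knowledge of the costs, can a learner do as well as one who knows them?

For a classifier that treats each report in isolation, the answer is no, even if the classifier is nonlinear and randomized (Theorem 3.1). But admissions, examinations and grant programs receive applications in batches, and their rules can depend on the batch. We allow this dependence. The learner still trains on clean data and commits once. It treats all users symmetrically and never sees the label of a strategic user. With this change the answer becomes yes.

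- **An optimal rule that ignores costs.** Our *tilted rule* penalizes a classifier for accepting a larger share of the batch than of the training sample. It competes with every manipulation-proof classifier in an arbitrary class, under arbitrary private costs (Theorem 4.1). For shared costs with the triangle inequality, and a rich enough class, it matches every rule that knows the cost, in error plus qualified users' effort (Corollary 4.2).
- **The original linear problem.** For 0-1 error, linear classifiers and costs $\phi(\|z-x\|)$, it suffices to train as if no one were strategic and then grade on a curve (Theorem 5.1). No uncertainty set is needed.
- **Matching limits.** The fourth-root dependence of the tilted rule on the training sample is optimal among anonymous rules (Theorem 6.1). The conditions on the cost and on the loss cannot be dropped (Theorem 6.2).

### 1.1 Related work

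**Unknown user responses.** Dong et al. (2018), Ahmadi et al. (2021), Shao et al. (2023), Lechner et al. (2023) and Cohen et al. (2024) handle unknown responses through repeated interaction. Rosenfeld and Rosenfeld (2024) use robust optimization, which Alhanouti et al. (2026) extend to decision-dependent uncertainty sets. These robust approaches compete with a minimax value. We compete with the optimum for the true cost.

**Randomized and truthful classifiers.** The objective of error plus qualified users' effort is due to Braverman and Garg (2020), and is related to the social burden of Milli et al. (2019). Braverman and Garg show, for known one-dimensional costs, that a Lipschitz classifier is optimal. Lemma 2.1 is their argument. Related results for known costs appear in Kephart and Conitzer (2016), Zhang and Conitzer (2021), and Perez-Richet and Skreta (2024).

**Contests, quotas and unlabeled data.** Competition is known to preserve ranks, both in continuum models with convex costs (Liu et al., 2022) and in limits of large contests (Olszewski and Siegel, 2016). Section 5 rests on this idea. Its contribution is a finite-population bound without convexity, and the application to unknown costs.

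Disciplining reports through their aggregate distribution is the principle behind quota mechanisms (Jackson and Sonnenschein, 2007), which Ball and Kattwinkel (2023) analyze using optimal transport. Those mechanisms implement an allocation that the designer specifies. Our designer does not know which allocation it wants, because that depends on the cost.

At tilt $\delta=1$ our objective is the positive-unlabeled risk of du Plessis et al. (2014). Goldwasser et al. (2020) use unlabeled test data against adversarial inputs, with abstention.

## 2 Preliminaries

**Notation.** Let $D$ be a distribution on $\mathcal X\times\{\pm1\}$, and let $\pi=\Pr(y=1)$. The learner has a clean sample $S=\{(\tilde x_j,\tilde y_j)\}_{j=1}^m\sim D^m$. A *classifier* $f:\mathcal X\to[0,1]$ gives acceptance probabilities. Its non-strategic error is
$$R(f)=\pi-\mathbb E[yf(x)].$$
All functions and suprema that we use are assumed measurable.

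**Users and their costs.** A user has a type $(x,y,c)$, where $c:\mathcal X^2\to[0,\infty]$ and $c(x,x)=0$. If she reports $z$ and is accepted with probability $a$, her payoff is $a-\kappa$, where $\kappa=c(x,z)$ is her *effort*.

There are $n$ users. Given $S$, their types are i.i.d. with $(x,y)\sim D$. Costs may be correlated with features and labels, and their law may be chosen after $S$ is drawn. A cost is *shared* if all users have the same one. A *triangle cost* is a shared cost with
$$c(x,z)\le c(x,x')+c(x',z)\quad\text{for all }x,x',z.$$
Examples are norms, concave increasing functions of norms, and transitive manipulation graphs. Symmetry is not required.

**One-shot rules.** After seeing $S$, the learner publishes a rule that maps the reports $z_1,\dots,z_n$ to acceptance probabilities $a_1,\dots,a_n$. The rule may use private coins. Users then report simultaneously. A rule is *anonymous* if permuting the reports permutes the acceptance probabilities, after averaging over the coins. A *fixed classifier* is the special case $a_i=f(z_i)$.

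Unless we write $\mathbb E_S$, expectations are conditional on $S$, and unindexed variables refer to a uniformly random user. Define
$$\mathrm{Err}=\pi-\mathbb E[ya],\qquad K_\pm=\mathbb E[\kappa\,\mathbf 1\{y=\pm1\}],\qquad K=K_++K_-,$$
$$L_\lambda=\mathrm{Err}+\lambda K_+ .$$
Thus $L_0$ is the strategic 0-1 risk, and $1-L_1$ is the efficiency of Braverman and Garg.

**User behavior.** In an *$\epsilon$-equilibrium*, each user observes her own type and randomizes independently of the others. Her report is almost surely within $\epsilon$ of her best expected payoff, given their strategies. An *equilibrium* has $\epsilon=0$.

Our main theorem needs much less. Let $a_i^\circ$ be the acceptance probability of user $i$ had she alone switched to reporting $x_i$. Behavior is *$\epsilon$-rational* if
$$\sigma_\pm:=\mathbb E\big[(a-\kappa-a^\circ)\,\mathbf 1\{y=\pm1\}\big]\ge-\epsilon .$$
In words, neither label class loses more than $\epsilon$ on average by manipulating. Here reports may depend arbitrarily on $S$, on all types and on shared randomness, but not on the rule's private coins.

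Truthful reporting is always available. So this condition covers Bayes–Nash and correlated $\epsilon$-equilibria, whatever users know about one another. It also covers users who do not know their labels, provided $y_i$ is independent of everything else given $(x_i,c_i)$.

### 2.1 What a Learner Who Knows the Cost Can Achieve

For a shared cost $c$, let $\mathrm{OPT}_\lambda(c)$ be the infimum of $L_\lambda$ over all fixed classifiers and all best responses to them. Call a classifier $f$ *$c$-Lipschitz* if $f(z)-f(x)\le c(x,z)$ for all $x,z$.

**Lemma 2.1.** *For a triangle cost $c$ and $\lambda\ge1$,*
$$\mathrm{OPT}_\lambda(c)=\inf\{R(f): f\text{ is }c\text{-Lipschitz}\}.$$
*No equilibrium of any one-shot rule has smaller loss, even if the rule is designed knowing $c$ and $D$.*

All proofs are in the appendices.

## 3 The Limits of Committing to a Fixed Classifier

Rosenfeld and Rosenfeld show that optimizing for a wrong cost can fail. Our first result shows that the minimax solution can fail too, however rich the class of classifiers.

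**Theorem 3.1.** *Let $\mathcal X=\mathbb R^d$ with any norm, and let $\pi=1/2$. Let $W$ be the Wasserstein-1 distance between the two class-conditional distributions. For $\gamma>0$, consider the costs $c_t(x,z)=\|z-x\|/t$ with $t\in[1,1+\gamma]$. For every fixed classifier and any best responses to it,*
$$\sup_t\ \mathrm{Err}_{c_t}\ \ge\ \frac12-\frac W\gamma .$$

For instance, take the classes to be two points at distance $\gamma^2$. For each known $t$, a shifted halfspace has zero error. Yet the minimax error is at least $1/2-\gamma$.

Fixed classifiers also fail for $L_1$. Let $\mathcal X$ consist of a positive point $x_+$ and a negative point $x_-$ of equal mass, and suppose that moving between them costs either $1/2$ or $1$. The optimal losses are $1/4$ and $0$. If $f(x_+)-f(x_-)>1/2$, the loss under the first cost is $1/2$. Otherwise, the loss under the second is at least $1/4$. So every fixed classifier has excess loss at least $1/4$ under one of the two costs.

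## 4 Attaining the Known-Cost Optimum in One Shot

By Lemma 2.1, we want to minimize $R$ subject to Lipschitz constraints that we cannot see. The batch tells us enough about them. If manipulation inflates the acceptance rate of a Lipschitz classifier, users must have paid at least that much. And rational users pay no more than they gain under the classifier actually used. So the classifier in use is inflated at least as much as any Lipschitz competitor. If it still beats them after a penalty on inflation, its error must be at least as good as theirs.

### 4.1 Penalizing Inflation with a Tilted Objective

Fix a class $\mathcal F$ of classifiers containing the zero function, and a tilt $\delta\in(0,1]$.

> **Algorithm 1: The tilted rule**
>
> 1. Define $\hat\tau(f)=\frac1m\sum_{j}(1+\delta\tilde y_j)f(\tilde x_j)$.
> 2. Receive the reports $z_1,\dots,z_n$. Draw private independent uniform signs $s_1,\dots,s_n$.
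> 3. For $s\in\{\pm1\}$, compute
> $$f_s\in\arg\max_{f\in\mathcal F}\ \hat\tau(f)-\frac2n\sum_{j:\,s_j\ne s}f(z_j).$$
> 4. Accept user $i$ with probability $f_{s_i}(z_i)$.

Ties in step 3 are broken as a function of the objective alone. Hence the rule is anonymous, and a user's report never affects the classifier applied to her. Dividing by $\delta$ shows that step 3 minimizes
$$\text{training error}+\frac1\delta\big(\text{acceptance rate on reports}-\text{acceptance rate on }S\big).$$

To state the guarantee, define the gain from gaming a classifier and the worst-case Rademacher complexity:
$$G(f)=\mathbb E\sup_z\big[f(z)-c(x,z)-f(x)\big],\qquad
\rho_N=\sup_{x_1,\dots,x_N}\mathbb E_s\sup_{f\in\mathcal F}\Big|\frac1N\sum_j s_jf(x_j)\Big|.$$
Also let $\tau(f)=\mathbb E[(1+\delta y)f(x)]$ and $\Delta_S=\sup_{f\in\mathcal F}|\hat\tau(f)-\tau(f)|$.

**Theorem 4.1.** *Put $e=2\Delta_S+9\rho_n+2\epsilon$. For every $S$, every law of costs, and every $\epsilon$-rational behavior, the tilted rule satisfies*
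$$L_1\le\inf_{f\in\mathcal F}\Big[R(f)+\frac{G(f)}\delta\Big]+K_-+\frac e\delta
\qquad\text{and}\qquad K\le\delta+e .$$
*Moreover, $\mathbb E_S\Delta_S\le4\rho_m$.*

The term $e$ does not depend on the costs, and no complexity measure of a family of costs appears. The second inequality says that total effort is small, including that of unqualified users. If step 3 is solved only approximately, its optimization error is added to $e$.

### 4.2 Competing with Every Rule That Knows the Cost

**Corollary 4.2.** *Let $\max(\rho_m,\rho_n)\le\rho$ with $\rho\in(0,1]$. Take $\delta=\sqrt\rho$, $\epsilon\le\rho$ and $\lambda\ge1$. Then*
$$\mathbb E_S\sup\big[L_\lambda-\mathrm{OPT}_\lambda(c)\big]\le39\lambda\sqrt\rho .$$
*The supremum is over all triangle costs $c$ whose Lipschitz classifiers lie in $\mathcal F$, and over all $\epsilon$-rational behaviors. In particular:*

*(a) If $\mathcal X$ is finite and $m,n\ge|\mathcal X|$, one rule has excess loss at most*
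$$39\lambda\big(|\mathcal X|/\min(m,n)\big)^{1/4},$$
*uniformly over all triangle costs.*

*(b) If $\mathcal X\subset\mathbb R^d$ is bounded, there is one family of rules whose expected excess loss is at most $o(1)$ as $m,n\to\infty$. This holds for every $D$ and every triangle cost satisfying $c(x,z)\le C\|z-x\|_2^\alpha$ for some unknown $C,\alpha>0$. Each rule solves two linear programs of polynomial size.*

Part (b) is a universal consistency theorem for strategic classification. It covers every norm, every scaling matrix $\Sigma$, and transforms such as $\ln(1+r)$ and $\sqrt r$. Its benchmark includes all nonlinear and randomized classifiers.

The relevant equilibria exist. In (a) the game is finite. In (b) payoffs are equicontinuous in a user's own report. Restricting reports to a fine finite net, and applying the existence theorem for finite actions and independent types (Milgrom and Weber, 1985), gives $\epsilon$-equilibria for every $\epsilon>0$.

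When every move is either free or impossible, no effort is spent. We then obtain the plain 0-1 error at the usual statistical rate.

**Corollary 4.3.** *Suppose costs take values in $\{0,\infty\}$, so that each user has an unknown, possibly personal, manipulation set. With $\delta=1$,*
$$\mathrm{Err}\le\inf_{f\in\mathcal F}\,[R(f)+G(f)]+e .$$
*If $\mathcal F$ is a binary class of VC dimension $d\ge1$, then $\mathbb E_S\,e=O(\sqrt{d/\min(m,n)})+2\epsilon$. For a shared transitive graph on a finite $\mathcal X$, with $\mathcal F=[0,1]^{\mathcal X}$, the infimum is at most $\mathrm{OPT}_0(c)$.*

## 5 Minimizing the 0-1 Risk of Linear Classifiers

We now turn to the setting of Rosenfeld and Rosenfeld. The loss is $L_0$, and the benchmark is the best linear classifier. The shared cost is $\phi(\|z-x\|)$ for an unknown norm and an unknown nondecreasing $\phi$ with $\phi(0)=0$. This cost need not satisfy the triangle inequality.

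With a known cost, one trains on clean data and shifts the threshold by the distance users can afford to move. We let competition find the shift. The *curve* with score $g:\mathcal X\to\mathbb R$ and quota $q\in[0,1]$ accepts user $i$ exactly when
$$\#\{j: g(z_j)\ge g(z_i)\}\le qn .$$
This rule is deterministic and anonymous.

For the analysis only, fix $\eta\in(0,1/4)$ and put
$$\Delta_n=\sqrt{\frac{\ln(1/\eta)}{2n}}+\frac1n,\qquad \phi^{-1}(v)=\sup\{r:\phi(r)\le v\}.$$
We write $\|\cdot\|_*$ for the dual norm.

**Theorem 5.1.** *Let $g(z)=\beta^\top z$ with $\beta\neq0$. Assume that $\phi^{-1}(1+\eta)<\infty$, and that either $\phi$ is continuous or $\beta^\top x$ has no atoms. Put*
$$\omega=\|\beta\|_*\big(\phi^{-1}(1+\eta)-\phi^{-1}(1-4\eta)\big).$$
*In every $\eta$-equilibrium and for every $b$, the curve's decision differs from $\mathbf 1\{\beta^\top x\ge b\}$ with probability at most*
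$$|q-\Pr(\beta^\top x\ge b)|+7\Delta_n+2\eta+2\Pr(b-\omega\le\beta^\top x<b).$$

The comparison is with the halfspace applied to the *true* features. The last term vanishes as $\eta\to0$, for every distribution, unless $\phi$ equals $1$ on an interval. Since $(\beta,b)$ may come from any ordinary learning algorithm, the only extra computation is a sort. In the two-point example after Theorem 3.1, the curve's error tends to zero.

When $D$ has bounded support and $\phi$ is continuous and unbounded, $\eta$-equilibria exist for every $\eta>0$. To see this, restrict scores to a fine finite grid and apply the same existence theorem. Rounding a deviation up to the grid costs little and cannot lower its chance of acceptance.

**Corollary 5.2.** *Let $(\beta,b)$ minimize training error over halfspaces, and let $q$ be the fraction of $S$ that it accepts. Suppose $\phi(r)=r^p$ with $p>0$, and that $w^\top x$ has density at most $B$ whenever $\|w\|_*=1$. Put $\eta=1/(5n(1+B))$. In expectation over $S$, the error of the worst $\eta$-equilibrium exceeds that of the best known-cost linear classifier by at most*
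$$O_p\Big(\sqrt{d/m}+\sqrt{\ln(5n(1+B))/n}\Big).$$

The rule knows none of $p$, $B$ or the norm. A small eigenvalue of the cost matrix affects the bound only through $\ln(1+B)$.

The curve keeps a guarantee for nonlinear scores and arbitrary private costs. Define a user's *reach* by $r(v)=\sup\{g(z):c(x,z)\le v\}$. Say that *ties are cheap to break* if, for each $t$, almost surely
$$\inf\{c(x,z):g(z)>t\}=\inf\{c(x,z):g(z)\ge t\}.$$

**Proposition 5.3.** *Suppose ties are cheap to break, and let $M=\sup_t\Pr\big(r(1-4\eta)\le t\le r(1+\eta)\big)$. Let $\mathrm{Err}_t$ be the strategic error of the fixed classifier $\mathbf 1\{g\ge t\}$. Every $\eta$-equilibrium of the curve satisfies*
$$\mathrm{Err}\le2\inf_t\mathrm{Err}_t+|q-\pi|+7\Delta_n+2\eta+2M .$$

## 6 Identifying the Limits of Anonymous Rules

The fourth root in Corollary 4.2 comes from balancing two terms. Users must move enough for their movement to be visible above sampling noise, but each costly move by an unqualified user adds to the loss. Every anonymous rule faces this trade-off.

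**Theorem 6.1.** *Let $k$ be even, $|\mathcal X|=2k$, $m\ge8k$ and $n\ge1$. For every anonymous rule there is a distribution $D$ with*
$$\mathbb E_S\sup\big[L_1-\mathrm{OPT}_1(c)\big]\ \ge\ \frac1{40}\Big(\frac km\Big)^{1/4}-\frac1{4k},$$
*where the supremum is over triangle costs and their equilibria.*

Thus, for small $\epsilon$, $k\ge1/\epsilon$ and $n\ge m$, excess loss $\epsilon$ takes $m=\Theta(k/\epsilon^4)$ training samples. With a known cost, $O(k/\epsilon^2)$ samples suffice, by minimizing training error over Lipschitz classifiers. As in Corollary 4.2, and as in the minimax formulation, the cost is chosen after the rule is trained.

The hypotheses of Corollary 4.2 are also needed, regardless of sample size.

**Theorem 6.2.** *(a) For each $\lambda\in[0,1)$ there are a distribution on three points and two metric costs with the following property. For every $n$ and every anonymous rule, even one that knows $D$, one of the two costs has an equilibrium with*
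$$L_\lambda\ge\mathrm{OPT}_\lambda+(1-\lambda)/22 .$$
*(b) The same holds for $\lambda=1$, with gap $1/22$, if one cost may violate the triangle inequality.*

So anonymous rules can attain the known-cost optimum of $L_\lambda$ on all finite metric spaces if and only if $\lambda\ge1$. In particular, some restriction such as that of Section 5 is unavoidable for the plain 0-1 error.

## 7 Conclusion

Unknown costs can defeat every fixed classifier, but in broad settings they need neither an uncertainty set nor a second deployment. A rule that consults the unlabeled batch lets users, who know their own costs, supply the missing information through their actions.

Two questions remain. Theorem 6.1 settles the dependence on the training sample, but we do not know the optimal dependence on the batch size when $n\ll m$. For costs that vary across users, Theorem 4.1 competes only with classifiers that are hard to game, and the strongest attainable benchmark is open.

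## Impact Statement

This work is theoretical. Under our rules, one person's outcome depends on other people's reports, and the tilted rule is also randomized. Either feature may be unacceptable in some applications. Both rules assume that the batch and the clean sample come from the same population, so a real improvement in applicants would be treated as manipulation. The guarantees also exclude users who systematically hurt themselves by manipulating. Finally, the curve restores accuracy but may demand substantial effort from qualified users.

## A Proofs for Fixed Classifiers

### A.1 Proof of Lemma 2.1

Given a classifier $f$, let $u(x)=\sup_z[f(z)-c(x,z)]\in[0,1]$. The triangle inequality gives $u(x)\ge u(x')-c(x,x')$, so $u$ is $c$-Lipschitz.

A best-responding user has $a-\kappa=u(x)$. If she is positive, she contributes $1-a+\lambda\kappa\ge1-u(x)$ to the loss. If she is negative, she contributes $a\ge u(x)$. Hence $L_\lambda\ge R(u)$. Conversely, truthful reporting is a best response to any $c$-Lipschitz $f$, and it gives loss $R(f)$.

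In an equilibrium of a general rule, the other users' reports are independent of user $i$'s type. She therefore best responds to the fixed classifier
$$p_i(z)=\mathbb E[a_i\text{ when she reports }z].$$
Apply the lower bound to each $p_i$ and average over $i$. ∎

### A.2 Proof of Theorem 3.1

We use an envelope argument (cf. Milgrom and Segal, 2002). Let
$$V_t(x)=\sup_z\,[\,tf(z)-\|z-x\|\,].$$
This is bounded and 1-Lipschitz in $x$, and convex in $t$.

Let $A_t(x)$ be the acceptance probability at the best response of $x$ under $c_t$. That response attains the supremum, so $V_{t'}(x)\ge V_t(x)+(t'-t)A_t(x)$ for all $t'$. Thus $A_t(x)$ is a subgradient, and
$$\int_1^{1+\gamma}A_t(x)\,dt=V_{1+\gamma}(x)-V_1(x).$$
The right side is 2-Lipschitz in $x$, so its two class-conditional means differ by at most $2W$. Since
$$\mathrm{Err}_{c_t}=\tfrac12-\tfrac12\big(\mathbb E[A_t\mid y=1]-\mathbb E[A_t\mid y=-1]\big),$$
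the average of $\mathrm{Err}_{c_t}$ over $t\in[1,1+\gamma]$ is at least $1/2-W/\gamma$. ∎

## B Proofs for the Tilted Rule

### B.1 Proof of Theorem 4.1

**Step 1: Sampling errors.** Write
$$\nu_n(f)=\frac1n\sum_if(z_i),\qquad \tau_n(f)=\frac1n\sum_i(1+\delta y_i)f(x_i).$$
With suprema over $\mathcal F$, define
$$Z_1=\sup_f\Big|\frac1n\sum_is_if(z_i)\Big|,\qquad
Z_2=\sup_f\Big|\frac1n\sum_is_i(1+\delta y_i)f(x_i)\Big|,\qquad
Z_3=\sup_f|\tau_n(f)-\tau(f)|.$$

The signs are independent of all types and reports. So $\mathbb EZ_1\le\rho_n$, however the reports are correlated. The products $s_iy_i$ are also independent uniform signs given the types, so $\mathbb EZ_2\le2\rho_n$. The pairs $(x_i,y_i)$ are i.i.d., so symmetrization gives $\mathbb EZ_3\le4\rho_n$. The same argument gives $\mathbb E_S\Delta_S\le4\rho_m$.

**Step 2: Optimality of the two classifiers.** Since $2\cdot\mathbf 1\{s_j\ne s\}=1-ss_j$, the objective defining $f_s$ is uniformly within $\Delta_S+Z_1$ of $\tau-\nu_n$. Let $\bar f=(f_{+1}+f_{-1})/2$. By linearity, for every $f\in\mathcal F$,
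$$\tau(\bar f)-\nu_n(\bar f)\ge\tau(f)-\nu_n(f)-2\Delta_S-2Z_1 .$$

A user's classifier does not depend on her report, so $a_i=f_{s_i}(z_i)$ and $a_i^\circ=f_{s_i}(x_i)$. Also, $f_{s_i}=\bar f+s_i(f_{+1}-f_{-1})/2$. It follows that
$$\Big|\frac1n\sum_ia_i-\nu_n(\bar f)\Big|\le Z_1,\qquad
\Big|\frac1n\sum_i(1+\delta y_i)a_i^\circ-\tau(\bar f)\Big|\le Z_2+Z_3 .$$
Combine these bounds and take expectations. With $e_0=2\Delta_S+9\rho_n$, we obtain
$$\delta\,\mathbb E[ya^\circ]-\mathbb E[a-a^\circ]\ \ge\ \delta\,\mathbb E[yf(x)]-\mathbb E[f(z)-f(x)]-e_0. \tag{1}$$

**Step 3: Total effort.** Rationality implies $K<\infty$, and by definition
$$\mathbb E[a-a^\circ]=K+\sigma_++\sigma_- .$$
Taking $f=0$ in (1) gives $K\le\delta+e_0-\sigma_+-\sigma_-\le\delta+e$.

**Step 4: The unknown costs cancel.** The definition of $G$ gives $\mathbb E[f(z)-f(x)]\le K+G(f)$. Substituting this into (1), the term $K$ appears on both sides and cancels:
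$$\delta\,\mathbb E[ya^\circ]\ \ge\ \delta\,\mathbb E[yf(x)]+\sigma_++\sigma_--G(f)-e_0. \tag{2}$$

Next, $\mathbb E[ya]=\mathbb E[ya^\circ]+(K_++\sigma_+)-(K_-+\sigma_-)$. Therefore
$$L_1=\pi-\mathbb E[ya^\circ]+K_--\sigma_++\sigma_- .$$
By (2),
$$L_1\le R(f)+K_-+\frac{G(f)+e_0}\delta-\Big(\frac1\delta+1\Big)\sigma_+-\Big(\frac1\delta-1\Big)\sigma_- .$$
Both coefficients in parentheses are nonnegative, and they sum to $2/\delta$. As $\sigma_\pm\ge-\epsilon$, the last two terms total at most $2\epsilon/\delta$. ∎

### B.2 Proof of Corollary 4.2

A $c$-Lipschitz classifier has $G(f)=0$. Theorem 4.1 and Lemma 2.1 give
$$L_\lambda=L_1+(\lambda-1)K_+\le\mathrm{OPT}_\lambda(c)+\lambda(\delta+e)+e/\delta .$$
The excess depends on neither the cost nor the behavior, and $\mathbb E_S\,e\le19\rho$. Its expectation is thus at most
$$\lambda(\sqrt\rho+19\rho)+19\sqrt\rho\le39\lambda\sqrt\rho .$$

**Part (a).** Take $\mathcal F=[0,1]^{\mathcal X}$. If a point $x$ occurs $N_x$ times among $x_1,\dots,x_N$, the Rademacher average is at most $\frac1N\sum_x\sqrt{N_x}\le\sqrt{|\mathcal X|/N}$.

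**Part (b).** For an integer $k\ge1$, the function $d_k(x,z)=k\|z-x\|_2^{1/k}$ is a metric. Let $\mathcal F_k$ be the class of $d_k$-Lipschitz classifiers. It is totally bounded in the supremum norm because $\mathcal X$ is bounded. Applying the finite-class Rademacher bound to a cover shows that $\rho_N(\mathcal F_k)\to0$ for each $k$. We can therefore let $k=k(m,n)\to\infty$ slowly enough that $\rho\to0$.

Suppose $k\ge\max(C,1/\alpha)$. Then $\min(c,1)\le d_k$, as one checks separately for $\|z-x\|_2\le1$ and $\|z-x\|_2>1$. So $\mathcal F_k$ eventually contains every $c$-Lipschitz classifier, and the general bound applies.

Finally, the objective in step 3 involves $f$ at no more than $m+n$ points $v_j$. Maximizing it over values in $[0,1]$, subject to the pairwise Lipschitz constraints, is a linear program. The solution extends to a member of $\mathcal F_k$ by
$$f(z)=\min\Big\{1,\ \min_j\,[f(v_j)+d_k(v_j,z)]\Big\}.\qquad∎$$

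### B.3 Proof of Corollary 4.3

Since $K<\infty$ and $\kappa\in\{0,\infty\}$, we have $K=0$. Apply Theorem 4.1 with $\delta=1$. For VC classes, use the standard bound $\rho_N=O(\sqrt{d/N})$.

A shared transitive graph is a triangle cost under which best responses involve no effort. Hence $\mathrm{OPT}_0(c)=\mathrm{OPT}_1(c)$, and Lemma 2.1 gives the last claim. ∎

## C Proofs for the Curve

Both results follow from one description of the equilibria. Probabilities refer to a uniformly random user.

**Lemma C.1.** *Suppose ties are cheap to break. In any $\eta$-equilibrium there is $t^*\in\mathbb R\cup\{+\infty\}$ such that the event $H=\{g(z)\ge t^*\}$ has the following properties.*

1. *$|\Pr(H)-q|\le\Delta_n$.*
2. *The decision differs from $\mathbf 1_H$ with probability at most $2\Delta_n+2\eta$.*
3. *Almost surely on $H$, we have $r(1+\eta)\ge t^*$.*
4. *$\Pr\big(\{r(1-4\eta)>t^*\}\setminus H\big)\le2\Delta_n$.*

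*Proof.* Let $Q(t)=\Pr(g(z)\ge t)$, which is nonincreasing and left-continuous. Let $P_i(t)$ be the probability that user $i$ is accepted if she reports score $t$. She is accepted when
$$1+\sum_{j\ne i}\mathbf 1\{g(z_j)\ge t\}\le qn .$$
The summands are independent, and the left side has mean in $[nQ(t),nQ(t)+1]$. By Hoeffding's inequality,
$$Q(t)\le q-\Delta_n\ \Rightarrow\ P_i(t)\ge1-\eta,\qquad
Q(t)\ge q+\Delta_n\ \Rightarrow\ P_i(t)\le\eta. \tag{3}$$

Set $t^*=\inf\{t:Q(t)\le q-\Delta_n\}$ and $H'=\{Q(g(z))<q+\Delta_n\}$. We have $\Pr(H)\ge q-\Delta_n$. For finite $t^*$ this follows from left-continuity, and $t^*=+\infty$ forces $q\le\Delta_n$. We also have $\Pr(H')\le q+\Delta_n$. Indeed, $\{t:Q(t)<q+\Delta_n\}$ is an upper interval, and its probability is the supremum of $Q$ over it.

By (3), a score above $t^*$ is accepted with probability at least $1-\eta$. A user who reports exactly $t^*$ could exceed it at arbitrarily small extra cost. By $\eta$-optimality, she is accepted with probability at least $1-2\eta$.

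So the acceptance probability is at least $1-2\eta>\eta$ on $H$, and at most $\eta$ outside $H'$. Hence $H\subseteq H'$ almost surely, and $\Pr(H'\setminus H)\le2\Delta_n$. This proves properties 1 and 2.

Truthful reporting has nonnegative payoff, so no user spends more than $1+\eta$. This proves property 3.

If $r(1-4\eta)>t^*$, the user can secure payoff at least $(1-\eta)-(1-4\eta)=3\eta$. Her actual payoff, and hence her acceptance probability, is then at least $2\eta$. She therefore lies in $H'$, which proves property 4. ∎

### C.1 Proof of Theorem 5.1

Write $s=\beta^\top x$. For $t\ge s$, the least cost of reaching score $t$ is $\phi((t-s)/\|\beta\|_*)$. The infimal cost of exceeding $t$ is the right limit of $\phi$ at the same point. For $t<s$, both costs are zero. A monotone function has countably many discontinuities, so under either assumption ties are cheap to break.

The reach is $r(v)=s+\|\beta\|_*\phi^{-1}(v)$. Put $b^*=t^*-\|\beta\|_*\phi^{-1}(1+\eta)$. Lemma C.1 gives
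$$H\subseteq\{s\ge b^*\},\qquad \Pr(\{s>b^*+\omega\}\setminus H)\le2\Delta_n .$$

Let $A=\{s\ge b\}$.

- If $b^*\ge b-\omega$, then $\Pr(H\setminus A)\le\Pr(b-\omega\le s<b)$.
- Otherwise $A\subseteq\{s>b^*+\omega\}$, so $\Pr(A\setminus H)\le2\Delta_n$.

In both cases, use the identity
$$\Pr(H\triangle A)=2\min\{\Pr(H\setminus A),\Pr(A\setminus H)\}+|\Pr(H)-\Pr(A)| .$$
Properties 1 and 2 of Lemma C.1 now give the stated bound. ∎

### C.2 Proof of Corollary 5.2

Under a known cost, the users accepted by a linear classifier form a halfspace, up to its boundary, which is null. So the known-cost benchmark is at least the infimum of $R$ over halfspaces.

By VC uniform convergence, the learned halfspace is within $O(\sqrt{d/m})$ of this infimum in expectation. The same bound holds for $|q-\Pr(\beta^\top x\ge b)|$.

Finally, $\omega/\|\beta\|_*=(1+\eta)^{1/p}-(1-4\eta)^{1/p}=O_p(\eta)$. The last term in Theorem 5.1 is therefore $O_p(B\eta)=O_p(1/n)$, and the theorem gives the claim. ∎

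### C.3 Proof of Proposition 5.3

Let $A_t$ be the event that the user is accepted by $\mathbf 1\{g\ge t\}$ after responding. Then
$$\{r(1-4\eta)>t\}\subseteq A_t\subseteq\{r(1+\eta)\ge t\}.$$

If $t\le t^*$, property 3 gives $\Pr(H\setminus A_t)\le M$. So the false positive mass of $H$ is at most $\mathrm{Err}_t+M$.

If $t>t^*$, property 4 gives $\Pr(A_t\setminus H)\le M+2\Delta_n$. So the false negative mass of $H$ is at most $\mathrm{Err}_t+M+2\Delta_n$.

The two masses differ by $|\Pr(H)-\pi|\le|q-\pi|+\Delta_n$. Their sum is therefore at most $2\mathrm{Err}_t+2M+5\Delta_n+|q-\pi|$. Adding the bound of property 2 completes the proof. ∎

## D Proofs of the Lower Bounds

An anonymous rule on a finite domain with a finite shared cost defines a finite symmetric game. Such a game has a symmetric equilibrium (Nash, 1951). In it, every user faces the same expected acceptance function $p:\mathcal X\to[0,1]$. For a fixed rule, $p$ depends only on the law $\nu$ of a single report.

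### D.1 Proof of Theorem 6.1

**Step 1: The distributions.** Split $\mathcal X$ into a set $N$ of $k$ negative points and a set $P$ of $k$ positive points. Each point of $N$ has mass $1/(2k)$. Group $P$ into pairs $(v_j,v_j')$ for $j\le k/2$. For $\xi\in\{\pm1\}^{k/2}$, set
$$D(v_j)=\frac{1+\zeta\xi_j}{2k},\qquad D(v_j')=\frac{1-\zeta\xi_j}{2k},\qquad \zeta=\sqrt{\frac k{8m}}\le\frac18 .$$
Draw $\xi$ uniformly. It suffices to prove the bound on average over $\xi$.

**Step 2: A base equilibrium.** Let $c_0(x,z)=1/2$ if $x\in N$ and $z\in P$, and let $c_0(x,z)=0$ otherwise. This is a triangle cost.

Under $c_0$, payoffs depend on a user's features only through her block, and each block has mass $1/2$ for every $\xi$. We can therefore choose, as a function of $S$ alone, a symmetric equilibrium in which users in $N$ and $P$ report according to laws $\nu_N$ and $\nu_P$. Let $\nu=(\nu_N+\nu_P)/2$, and let $p$ be the resulting acceptance function. The equilibrium payoffs are
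$$U_P=\max_z p(z),\qquad U_N=\max_z\big[p(z)-\tfrac12\mathbf 1_P(z)\big]\ge U_P-\tfrac12 .$$
Let $h=\nu_N(P)/2$ be the mass that moves from $N$ to $P$. Then
$$L_1=\frac{1-U_P}2+\frac{U_N}2+\frac h2\ \ge\ \frac14+\frac h2 . \tag{4}$$

Suppose first that $\nu_P(N)>0$. Then $p$ is maximized in $N$, so $U_N=U_P$ and $L_1\ge1/2$. Since $\mathrm{OPT}_1(c_0)\le R(\frac12\mathbf 1_P)=1/4$, the excess is at least $1/4$. This exceeds the bound (6) derived below, so we may assume $\nu_P(N)=0$.

We claim that *every* coupling of the feature distribution with $\nu$ that moves no mass from $P$ to $N$ is an equilibrium for $c_0$, with the loss in (4). Such a coupling leaves $p$ unchanged and moves mass exactly $h$ from $N$ to $P$. Its reports are best responses for the following reasons.

- The maximum of $p$ is attained in $P$, and each point of $\operatorname{supp}\nu\cap P$ maximizes $p$ over $P$. So these points are best responses for users in $P$.
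- If $h>0$, one of these points is a best response for users in $N$. Hence all of them are.
- The points of $\operatorname{supp}\nu\cap N$ lie in $\operatorname{supp}\nu_N$, so they are best responses for users in $N$.

The coupling remains an equilibrium if we raise the costs of moves that it does not use.

**Step 3: A set that nobody leaves.** Define the signed measure $\psi=\nu-D$ on $\mathcal X$. It satisfies $\psi(P)=h=-\psi(N)$. Put
$$w=\frac12\sum_j|\psi(v_j)-\psi(v_j')|,\qquad t=\min\{1/2,\ w/h\},$$
with $t=1/2$ if $h=0$.

Let $T_P$ contain one point of each pair, chosen to maximize $\psi$. Let $T_N$ contain the $\lfloor k(1/2+t)\rfloor$ points of $N$ with the largest values of $\psi$. Put $T=T_P\cup T_N$. Then
$$\psi(T_P)=h/2+w,\qquad \psi(T_N)\ge-h(1/2+t).$$
Hence $\psi$ is nonnegative on each of $T\cap P$, $T$, $P$ and $T\cup P$.

These are the nontrivial upper sets of the preorder in which $x\preceq z$ means $\mathbf 1_P(x)\le\mathbf 1_P(z)$ and $\mathbf 1_T(x)\le\mathbf 1_T(z)$. The finite form of Strassen's (1965) theorem states that if $\nu(U)\ge D(U)$ for every upper set $U$, then some coupling of $D$ and $\nu$ is supported on $\{x\preceq z\}$. In this coupling nobody leaves $P$ and nobody leaves $T$. By Step 2, it is an equilibrium for
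$$c_T(x,z)=\max\big\{c_0(x,z),\ \mathbf 1\{x\in T,\ z\notin T\}\big\}.$$
This is a maximum of triangle costs, and so is a triangle cost.

**Step 4: A better classifier for $c_T$.** The classifier $f=\frac12(\mathbf 1_P+\mathbf 1_{\mathcal X\setminus T})$ is $c_T$-Lipschitz. We have $D(T_P)\le(1+\zeta)/4$ and $D(T_N)\ge1/4+t/2-1/(2k)$. Therefore
$$R(f)=\frac14+\frac{D(T_P)-D(T_N)}2\le\frac14+\frac\zeta8-\frac t4+\frac1{4k}.$$
Together with (4) and the inequality of arithmetic and geometric means, this gives
$$L_1-\mathrm{OPT}_1(c_T)\ \ge\ \frac h2+\frac t4-\frac\zeta8-\frac1{4k}\ \ge\ \min\Big\{\frac18,\sqrt{\frac w2}\Big\}-\frac\zeta8-\frac1{4k}. \tag{5}$$

**Step 5: Sampling noise keeps $w$ large.** This is an Assouad-type argument. Let $\hat\xi_j$ be the sign of $\nu(v_j)-\nu(v_j')$, with zero counted as positive. It depends only on $S$. If $\hat\xi_j\ne\xi_j$, then $|\psi(v_j)-\psi(v_j')|\ge\zeta/k$.

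Let $\theta$ be the fraction of indices with $\hat\xi_j\ne\xi_j$, so that $w\ge\theta\zeta/4$. Put $u=\sqrt{\zeta/8}\le1/8$. By (5), the excess is at least
$$\theta u-u^2-\frac1{4k}. \tag{6}$$

Two values of $\xi$ that differ in one coordinate give laws of $S$ with Kullback–Leibler divergence
$$\frac mk\,\zeta\ln\frac{1+\zeta}{1-\zeta}\le\frac{4m\zeta^2}k=\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Each $\hat\xi_j$ therefore errs with probability at least $1/4$, and so $\mathbb E\theta\ge1/4$.

The mean of (6) is thus at least $u/4-u^2-1/(4k)\ge u/8-1/(4k)$. Finally,
$$u/8=8^{-7/4}(k/m)^{1/4}\ge(k/m)^{1/4}/40 .\qquad∎$$

### D.2 Proof of Theorem 6.2

Let $\theta=(1-\lambda)/8$ in part (a), and $\theta=1/8$ in part (b). Put $\mu=1/2-\theta\ge3/8$ and $\gamma=\theta/4$.

The domain has a positive point $x_+$ of mass $\mu$, a negative point $x_-$ of mass $1/2$, and a negative point $o$ of mass $\theta$. All costs are symmetric:

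| Cost | $x_+\leftrightarrow x_-$ | $x_+\leftrightarrow o$ | $x_-\leftrightarrow o$ |
|---|---|---|---|
| $c$ | $\gamma$ | $2$ | $2$ |
| $c'$ in part (a) | $\gamma$ | $1/2$ | $1/2+\gamma$ |
| $c'$ in part (b) | $\gamma$ | $1/2$ | $2$ |

The first two rows are metrics.

Take a symmetric equilibrium under $c$, with acceptance function $p$. Let $M=\max\{p(x_+),p(x_-)\}$. Nobody moves between $o$ and the other two points. So users at $x_+$ are accepted with probability at most $M$, and users at $x_-$ with probability at least $M-\gamma$. Hence
$$L_\lambda\ge\mu(1-M)+\tfrac12(M-\gamma)+\theta p(o)=\mu+\theta\,(M+p(o))-\theta/8. \tag{7}$$

Suppose first that $\max p>1/2$. Rejecting everyone shows that $\mathrm{OPT}_\lambda(c)\le\mu$. By (7), the excess under $c$ is at least $3\theta/8$.

Now suppose that $\max p\le1/2$. Under $c'$, moving between $o$ and another point yields payoff at most $0$. So the same strategies form an equilibrium under $c'$, with the same loss, which is at least $\mu-\theta/8$. It remains to bound the optimum under $c'$.

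- In part (a), accept $o$ with probability $(1+\gamma)/2$ and reject the other points. Only users at $x_+$ move. The loss is
$$\mu\,\frac{1-\gamma+\lambda}2+\theta\,\frac{1+\gamma}2\le\mu-4\mu\theta+\frac\theta2\le\mu-\theta .$$
- In part (b), accept $o$ and reject the other points. Again only users at $x_+$ move. The loss is $\mu/2+\theta=\mu-\theta/2$.

In every case, one of the two costs has an equilibrium with excess at least $3\theta/8$. This equals $3(1-\lambda)/64$ in part (a) and $3/64$ in part (b), and $3/64>1/22$. ∎
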